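# Sample Complexity of Exact Schrödinger Bridge Sampling from a Gaussian Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulation-free training of a Schrödinger bridge requires pairs drawn from the entropic optimal transport plan between a prior and the data distribution. Since the data distribution is seen only through samples, this plan is replaced by one computed on a batch, which introduces bias. For the standard Gaussian prior, we determine when the bias can be removed completely and how much data this takes. For an arbitrary target supported in a ball of radius $R$ in $\mathbb R^d$ and a noise level $\varepsilon\le R/(d+2)$, we construct a sampler whose output has exactly the law of the population plan. It reads $(R/\varepsilon)^{O(d)}$ target samples on average. This is polynomial in $1/\varepsilon$, although the transport cost is unbounded and the target need not have a density or a connected support. We also prove that every exact sampler needs $(R/\varepsilon)^{\Omega(d)}$ samples, even when the target happens to be a point mass. If the set of possible data points is unbounded, no exact sampler exists.

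## 1 Introduction

The Schrödinger bridge between a prior $\gamma$ and a target $\nu$ is a mixture of Brownian bridges whose endpoints follow the entropic optimal transport (EOT) plan $\pi_\nu$ (Léonard, 2014). Given pairs from $\pi_\nu$, its drift can be learned by least squares, without simulating any learned process (Tong et al., 2024). However, $\pi_\nu$ depends nonlinearly on $\nu$, and only samples from $\nu$ are available. Pairs are therefore drawn from a plan fitted to a minibatch, and the regression targets a different process.

Existing analyses show that the error decreases as the amount of data grows. They leave two questions open. *Can finitely many target samples produce a pair whose law is exactly $\pi_\nu$? If so, can their number be polynomial in the inverse noise level?* We answer both for $\gamma=\mathcal N(0,I_d)$, the usual prior in generative modeling.

### 1.1 Contributions

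Let $N^*(d,R,\varepsilon)$ be the least worst-case expected number of target samples among samplers that are exact for all $\nu$ supported in $B(0,R)$. We prove that, for an absolute constant $C$,

$$
(R/\varepsilon)^{d/2}\;\le\;N^*(d,R,\varepsilon)\;\le\;(R/\varepsilon)^{Cd}
\qquad\text{whenever }\varepsilon\le \frac R{d+2}. \tag{1}
$$

**Exact sampling with polynomially many samples.** Theorem 1 gives the upper bound. The sampler knows only $d$, $R$ and $\varepsilon$. The target may have atoms, separated clusters, or regions of arbitrarily small mass.

The main difficulty lies in the tails of the prior. Pairing a prior point $x$ with $|x|\le R/\varepsilon$ can require $e^{|x|^2/2}$ target samples. Spending any fixed power greater than one of this amount would make the average cost exponential in $R^2/\varepsilon^2$. The effort spent on a rare point must therefore be *linear* in its rarity. We achieve this by combining locally chosen batch sizes, a rejection envelope adapted to both marginals, and a branching correction whose particles remain nearly stationary.

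**Lower bounds and a dichotomy.** Theorem 2 gives the lower bound, which holds at every target supported away from the boundary of the ball. Together with Proposition 1, our results show that an exact sampler for the distributions on a set $\mathcal D\subset\mathbb R^d$ exists if and only if $\mathcal D$ is bounded.

### 1.2 Related Work

**Schrödinger bridges from samples.** Stromme (2023) analyzed the sampler obtained from the empirical plan. Rigollet and Stromme (2022) proved parametric rates for EOT with constants exponential in $1/\varepsilon$. Polynomial dependence was obtained for regular targets on a manifold by Stromme (2024), and for bridge estimation by Pooladian and Niles-Weed (2024) and Maeda et al. (2025). Minibatch plans were studied by Fatras et al. (2020). Boïté et al. (2026) give rates for unregularized minibatch plans from a Gaussian to a finite target, and Chen and Levine (2026) prove consistency of entropic ones. These results bound the error or show that it vanishes in the limit. None gives zero error from finitely many samples.

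Our Lemma 4 uses a variance argument of the kind found in Bach (2010) and Chizat et al. (2024). Lemma 5 passes from $L^2$ bounds to pointwise bounds on the potentials, as Stromme (2024) and Maeda et al. (2025) do under a lower bound on the target density.

**Exact simulation.** Bernoulli factories simulate a function of the unknown bias of a coin (Keane and O'Brien, 1994; Nacu and Peres, 2005; Huber, 2016). They have been combined with regeneration (Lee et al., 2014) and rejection sampling (Blanchet and Zhang, 2020), and used for softmax sampling over finitely many unknown means (Dughmi et al., 2017). We also use the Poisson coin of Beskos et al. (2006). Branching representations of nonlinear equations go back at least to McKean (1975), and subcritical recursion is used for perfect sampling by Anand and Jerrum (2022). The integral in our lower bound is the Shtarkov sum of universal coding (Shtarkov, 1987).

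### 1.3 Notations

We write $|\cdot|$ for the Euclidean norm, $B(x,a)$ for the closed ball, $H$ for relative entropy, and $\nu(f)=\int f\,d\nu$. Put

$$\rho=\max\{R/\varepsilon,\ d+2\}\ge3 .$$

The letter $C$ denotes an absolute constant that may change between occurrences. We write $A\preccurlyeq A'$ if $A\le\rho^{Cd}A'$. Note that $\rho^{d}\le e^{\rho^2}$.

## 2 Preliminaries

### 2.1 Entropic Optimal Transport

For compactly supported $\nu$, the plan $\pi_\nu$ is the unique coupling of $\gamma$ and $\nu$ minimizing

$$\int\tfrac12|x-y|^2\,d\pi+\varepsilon H(\pi\,\|\,\gamma\otimes\nu).$$

In all constructions and proofs we replace $y$ by $y/\varepsilon$, so that a target on $B(0,R)$ becomes a target on $\mathcal Y=B(0,\rho)$. The plan then has density

$$p(x,y)=\exp\big(\langle x,y\rangle-\varphi(x)-\psi(y)\big)$$

with respect to $\gamma\otimes\nu$, where

$$
\varphi(x)=\log\int e^{\langle x,y\rangle-\psi(y)}\nu(dy),\qquad
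\psi(y)=\log\int e^{\langle x,y\rangle-\varphi(x)}\gamma(dx). \tag{2}
$$

We use (2) to define both potentials on all of $\mathbb R^d$. The solution is unique under the normalization $\gamma(\varphi)=0$, which we always impose. Any coupling with a density of this form equals $\pi_\nu$. See Nutz (2021) for these facts.

### 2.2 Schrödinger Bridge

Draw $(X,Y)\sim\pi_\nu$ in the original units, and join the two points by a Brownian bridge of variance $\varepsilon$ per unit time on $[0,1]$. The resulting path has the law of the Schrödinger bridge (Léonard, 2014). Sampling the bridge is thus equivalent to sampling $\pi_\nu$.

### 2.3 Sampling Model

A *sampler* reads i.i.d. samples from $\nu$, uses independent internal randomness, and outputs a pair $(X,Y)$ at a stopping time $N$. It is *exact at $\nu$* if $N<\infty$ almost surely and $(X,Y)\sim\pi_\nu$.

The *cost* of a procedure is the expected number of target samples it reads. Computations with known distributions are free. An *oracle* for a number is a procedure whose output has that number as its mean. Every call to a procedure uses fresh samples. By Wald's identity, an adaptively stopped sequence of identical calls costs the expected number of calls times the cost of one call.

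### 2.4 Bernoulli Factories

We use the following result (Huber, 2016, Theorem 1). Let $A\ge1$ and $s\in(0,1/2]$ be known. From flips of a coin with unknown bias $t$ satisfying $At\le1-s$, one can generate a coin of bias $At$ using at most $9.5A/s$ flips on average.

## 3 Main Results

### 3.1 Sample Complexity of Exact Sampling

**Theorem 1 (Upper bound).** *For all $d\ge1$ and $R,\varepsilon>0$, there is a sampler that is exact at every $\nu$ supported in $B(0,R)$ and satisfies*

$$\mathbb E_\nu N\le\rho^{Cd},\qquad \mathbb E_\nu[N\mid X=x]\le\rho^{Cd}e^{|x|^2/2}\quad\text{for all }x.$$

*The sampler draws $X$ first, so it also samples exactly from the conditional plan at any prescribed $x$.*

**Theorem 2 (Lower bound).** *Let $\nu$ be supported in $B(0,R_0)$ with $0\le R_0<R$, and put $s=(R-R_0)/\varepsilon$. Suppose a sampler is exact at $\nu$ and, for each $y\in B(0,R)$, at $(1-t)\nu+t\delta_y$ for all sufficiently small $t>0$. Then*

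$$\mathbb E_\nu[N\mid X=x]\ge e^{|x|^2/2}\quad\text{for almost every }x\in B(0,s),\qquad
\mathbb E_\nu N\ge\Big(\frac{s}{\sqrt{d+2}}\Big)^{d}.$$

**Proposition 1 (Unbounded domains).** *If $\mathcal D\subset\mathbb R^d$ is unbounded, no sampler is exact at all distributions supported on at most two points of $\mathcal D$.*

Theorem 1 and the case $\nu=\delta_0$ of Theorem 2 give (1). There are three further consequences.

1. Exact sampling cannot adapt to intrinsic dimension. A sampler valid on the whole ball pays at least $(R/(2\varepsilon\sqrt{d+2}))^d$ at *every* target in $B(0,R/2)$, including targets on a curve.
2. A tail condition cannot replace boundedness. A sampler that is exact whenever $\int e^{|y|^2}d\nu<2$ satisfies the hypothesis of Theorem 2 for every large $R$. Hence $\mathbb E_\nu N=\infty$ at every compactly supported member of this class.
3. A random batch size is necessary. The proof of Theorem 2 shows that $\mathbb E[N\mid X=x]$ is unbounded in $x$ at $\nu=\delta_0$. No rule that reads a bounded number of samples is exact on the ball.

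### 3.2 Construction of the Sampler

Fix

$$T=1+\lceil(1+\rho^2)(8\rho^2+5)\rceil,\quad K=2T+2,\quad \delta=\frac1{16K},\quad \eta=\frac{\delta}{128K}.$$

Then $K$ and $1/\eta$ are at most $\rho^C$. Partition $\mathcal Y$ into $M\preccurlyeq1$ Borel cells of diameter at most $\eta/(32\rho)$. Let $m(y)$ be the unknown $\nu$-mass of the cell containing $y$, and let $\mathcal Y_+=\{m>0\}$. We have $\int m^{-1}d\nu\le M$.

**A deterministic approximation.** Potentials fitted to a batch are occasionally inaccurate, but their *expectations* are deterministic and have bounded oracles. Lemma 5 chooses the batch size locally so that these expectations $\bar\varphi,\bar\psi$ are within $\eta/2$ of $\varphi,\psi$ on $\mathbb R^d$ and $\mathcal Y_+$. Hence

$$q(x,y):=e^{\langle x,y\rangle-\bar\varphi(x)-\bar\psi(y)}\quad\text{satisfies}\quad e^{-\eta}\le q/p\le e^{\eta}. \tag{3}$$

Let $\mathcal Z$ be the disjoint union of the source space $\mathbb R^d$ and $\mathcal Y_+$, equipped with the measure $\lambda=\gamma+\nu$. Define a kernel on $\mathcal Z$ by

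$$Qf(x)=\int q(x,y)f(y)\,\nu(dy),\qquad Qf(y)=\int q(x,y)f(x)\,\gamma(dx).$$

Define $P$ in the same way from $p$. It is a Markov kernel with $\lambda P=\lambda$. Put $r=Q1-1$ and $\tilde Q=Q/(1+r)$. Then $|r|\le2\eta$, and $\tilde Q$ is a Markov kernel with $\tilde Q\le e^{2\eta}P$.

Let $k=k(z)$ be $K$ on the source space and $K-1$ on $\mathcal Y_+$, so that $k$ steps always end in the source space. Write $Q^k(z,dx)=q_k(z,x)\gamma(dx)$. Let $G$ be the centered ball with $\gamma(G)=15/16$. Lemma 3(d) and (3) give

$$|q_k(z,x)-1|\le0.02,\qquad s(z):=\int_{G^c}q_k(z,x)\,\gamma(dx)\in[0.061,\,0.064]. \tag{4}$$

**An equation for the correction.** Set $v(x)=ae^{\bar\varphi(x)-\varphi(x)}-1$ and $v(y)=a^{-1}e^{\bar\psi(y)-\psi(y)}-1$, with $a$ chosen so that $\int_Gv\,d\gamma=0$. Then $|\log a|\le\eta/2$, $\|v\|_\infty\le2\eta$, and

$$p(x,y)=(1+v(x))\,q(x,y)\,(1+v(y)).$$

The marginal constraints read $(1+v)\,Q(1+v)=1$, that is,

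$$v=-Qv-r(1+v)-v\,Qv .$$

Iterating the first term $k$ times and using $\int_Gv\,d\gamma=0$ gives $v=\Phi(v)$, where

$$
\begin{aligned}
\Phi(f)(z)={}&(-1)^k\Big[\int_G(q_k(z,\cdot)-1)f\,d\gamma+\int_{G^c}q_k(z,\cdot)f\,d\gamma\Big]\\
&-\sum_{j=0}^{k-1}(-Q)^j\big[r(1+f)+f\,Qf\big](z).
\end{aligned} \tag{5}
$$

**Subroutines.** Lemma 1 implements the following procedures for every $z\in\mathcal Z$.

- **(S1)** A draw from $\tilde Q(z,\cdot)$, and an oracle $\hat r(z)\in[-4\eta,4\eta]$ for $r(z)$.
- **(S2)** For $x\in G$, an oracle $\hat a(z,x)\in[-\frac18,\frac18]$ for $q_k(z,x)-1$.
- **(S3)** An oracle $\hat s(z)\in[0,\frac18]$ for $s(z)$, and a draw from $q_k(z,\cdot)1_{G^c}\gamma/s(z)$.

A *walk* from $z$ is the chain $W_0=z$, $W_{i+1}\sim\tilde Q(W_i,\cdot)$, with weights $\omega_j=\prod_{i<j}(1+\hat r(W_i))$. For $j\le K$ and bounded $f$,

$$0\le\omega_j\le2,\qquad \mathbb E[\omega_jf(W_j)]=Q^jf(z). \tag{6}$$

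**Algorithm 1: Exact sampling from $\pi_\nu$.**

*Recursive procedure $\hat v(z)$.* With probability $1/2$, return $0$. Otherwise run one of the following four branches, chosen uniformly. Here $k=k(z)$, $J$ is uniform on $\{0,\dots,k-1\}$, and $W$ is a walk from $z$.

1. Draw $X'\sim\gamma(\cdot\mid G)$ and return $8(-1)^k\gamma(G)\,\hat a(z,X')\,\hat v(X')$.
2. Draw $X'$ by (S3) and return $8(-1)^k\,\hat s(z)\,\hat v(X')$.
3. Return $-8k(-1)^J\omega_J\,\hat r(W_J)\,(1+\hat v(W_J))$.
4. Return $-8k(-1)^J\omega_{J+1}\,\hat v(W_J)\,\hat v(W_{J+1})$.

*Main procedure.* Draw $X\sim\gamma$. Repeatedly draw $Y\sim\tilde Q(X,\cdot)$ and accept it with probability $(1+\hat v(Y))/2$. Output $X$ and the first accepted $Y$.

### 3.3 Training Without Minibatch Bias

Tong et al. (2024) show that their regression objective recovers the Schrödinger bridge when the endpoints are drawn from the population plan. Independent runs of Algorithm 1 supply i.i.d. pairs from that plan. Any integrable loss or gradient evaluated on the resulting Brownian bridges is therefore unbiased for its expectation under the true bridge.

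## 4 Conclusion and Discussion

From a Gaussian prior, the Schrödinger bridge can be sampled exactly if and only if the data domain is bounded. On a ball, the number of target samples needed per pair is $(R/\varepsilon)^{\Theta(d)}$ for $\varepsilon\le R/(d+2)$, with no regularity assumption on the target.

The constant in our upper exponent is large, and its optimal value remains open. We count samples and make no claim about running time. Each exact pair also consumes fresh data, whereas an approximate estimator can be reused.

# Appendix

## A Omitted Proofs

### A.1 Proof of Theorem 1

With the absolute constants $C_1,C_2$ chosen in Lemma 5, define the known functions

$$\beta(x)=\rho^{C_2d}\exp\Big(\min\big\{\tfrac12|x|^2,\ C_1\rho(|x|+\rho)\big\}\Big),\qquad\theta(x)=e^{4+|x|/\rho}.$$

Define $c(x)=\theta(x)^9\beta(x)$ on the source space, $c(y)=1/m(y)$ on $\mathcal Y_+$, and $\bar c=\sum_{j=0}^KP^jc$.

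On the ball $|x|\le4(2C_1+9)\rho$, the function $\theta$ is bounded by an absolute constant, so $c(x)\preccurlyeq e^{|x|^2/2}$. This ball has volume $\preccurlyeq1$. Outside it, $C_1\rho(|x|+\rho)+9|x|/\rho\le|x|^2/4$, so $c(x)\preccurlyeq e^{|x|^2/4}$. Using also $\int m^{-1}d\nu\le M$ and $\lambda P=\lambda$, we obtain

$$c(x)\preccurlyeq e^{|x|^2/2},\qquad\lambda(c)\preccurlyeq1,\qquad\lambda(\bar c)\preccurlyeq1. \tag{7}$$

*Proof of Theorem 1.*

**Step 1: Termination and range.** The branch choices can be drawn in advance, independently of all other randomness. The calls to $\hat v$ then form a Galton–Watson tree with mean offspring $(1+1+1+2)/8=5/8$, which is almost surely finite.

If all children return values in $[-\delta,\delta]$, the four branches return values of modulus at most

$$\delta,\qquad\delta,\qquad 8K\cdot2\cdot4\eta\cdot2=\delta,\qquad16K\delta^2=\delta.$$

Induction from the leaves gives $|\hat v|\le\delta$.

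**Step 2: Unbiasedness.** Let $f(z)=\mathbb E\hat v(z)$. Given their inputs, the recursive calls are independent of each other and of their coefficients. Thus (6) shows that the four branches contribute the four terms of (5). For the last branch we use

$$\mathbb E[\omega_{j+1}f(W_j)f(W_{j+1})]=Q^j[f\,Qf](z).$$

Hence $f=\Phi(f)$. For $j\le K$, the norm of $Q^j$ on bounded functions is at most $e^{K\eta}\le2$. By (4), the Lipschitz constant of $\Phi$ on the supremum-norm ball of radius $\delta$ is at most

$$0.02+0.064+2K(2\eta+4\delta)<1.$$

Both $f$ and $v$ are fixed points in this ball, so $f=v$.

Given $X=x$, the accepted $Y$ therefore has law proportional to $q(x,y)(1+v(y))\nu(dy)$. This law is $p(x,y)\nu(dy)$, which proves exactness.

**Step 3: Cost of the recursion.** Let $V(y)$ be the cost of $\hat v(y)$. Start the recursion at a point drawn from $\nu$, and condition on all branch choices. We claim that the input of each call at depth $g$ has law at most $17(1.01)^g\lambda$.

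This holds at the root. Whatever the parent's input, a child in branch 1 has law at most $\frac{16}{15}\gamma$. A child in branch 2 has law at most $17\gamma$, by (4). In branches 3 and 4, the kernel from the parent's input to a given child's input is at most

$$\frac{e^{2K\eta}}{K-1}\sum_{j=0}^{K-1}P^{j+i},\qquad i\in\{0,1\}.$$

Since $\lambda P=\lambda$ and $K>1000$, this kernel maps $\lambda$ to a measure at most $1.01\lambda$. The claim follows by induction.

By Lemma 1, a call at $z$ costs $\preccurlyeq\bar c(z)$, excluding its descendants. Therefore

$$\nu(V)\preccurlyeq\sum_{g\ge0}(5/8)^g\,17(1.01)^g\,\lambda(\bar c)\preccurlyeq1.$$

**Step 4: Total cost.** Each round of the main procedure accepts with probability at least $1/4$. Lemma 5 gives $p\le\beta$, so $\tilde Q(x,\cdot)\le e^{2\eta}\beta(x)\nu$. Consequently,

$$\mathbb E[N\mid X=x]\preccurlyeq c(x)+\beta(x)\nu(V)\preccurlyeq c(x).$$

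Both bounds of the theorem now follow from (7). ∎

**Lemma 1.** *The procedures (S1)–(S3) can be implemented so that they halt almost surely. Those in (S1) cost $\preccurlyeq c(z)$. Those in (S2) and (S3), and walks of length at most $K$, cost $\preccurlyeq\bar c(z)$.*

*Proof.* We abbreviate $\beta=\beta(x)$, $\theta=\theta(x)$ and $m=m(y)$. Let $\tau$ be the number of fresh samples up to and including the first one in the cell of $y$. It is geometric with mean $1/m$.

**Step 1: An envelope.** Define

$$\kappa(x,y)=\frac1{1-(1-1/\beta)(1-m)}.$$

The denominator lies between $\max\{1/\beta,m\}$ and $1/\beta+m$. Thus

$$\tfrac12\min\{\beta,1/m\}\le\kappa\le\min\{\beta,1/m\},\qquad \kappa\cdot(\beta+1/m)\le 2\beta/m. \tag{8}$$

Pairs will be proposed at a rate proportional to $\kappa$ and examined at a cost proportional to $\beta+1/m$. By the last inequality, the product is linear in each of $\beta$ and $1/m$, which are separately integrable.

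By (3), Lemma 3(b) and $p\le\beta$,

$$q\le e^{\eta+2+|x|/\rho}\min\{\beta,1/m\}\le\theta\kappa/e .$$

**Step 2: The acceptance coin.** The variable $\sum_{j=1}^{\tau-1}(1-1/\beta)^j/j$ lies in $[0,\log\beta]$. Its mean is

$$\sum_{j\ge1}\frac{[(1-1/\beta)(1-m)]^j}{j}=\log\kappa.$$

Combining it with the oracles of Lemma 5 gives an oracle for $\log(\theta\kappa/q)\ge1$. This oracle has a known bound $\preccurlyeq1+|x|\preccurlyeq\theta$ and costs $\preccurlyeq\beta+1/m$. Lemma 2(b) yields a coin of bias $q/(\theta\kappa)$ at cost $\preccurlyeq\theta^5(\beta+1/m)$.

**Step 3: A trial from $x$.** Choose one of the $M$ cells uniformly, and read samples one at a time. If a sample lies in that cell, propose it. After each miss, abandon the trial with probability $1/\beta$. This costs at most $\beta$, also for cells of mass zero. Summing a geometric series shows that the proposal has subprobability law $\kappa(x,y)\nu(dy)/M$.

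Accept the proposal using the coin of Step 2. The accepted point has subprobability law $q(x,y)\nu(dy)/(M\theta)$. By (8), the trial costs

$$\preccurlyeq\beta+\theta^5\int\kappa\,(\beta+1/m)\,d\nu\preccurlyeq\theta^5\beta .$$

**Step 4: A trial from $y$.** Let $S=\gamma(\theta\beta)$, so $1\le S\preccurlyeq1$. Draw $x$ from the known law $\theta\beta\gamma/S$, draw $\tau$, and propose $x$ with probability $1-(1-1/\beta)^\tau$. The mean of this probability over $\tau$ is $\kappa/\beta$.

Accept using the coin of Step 2. The accepted point has subprobability law $q(x,y)\gamma(dx)/S$. By (7) and (8), the trial costs

$$\preccurlyeq\frac1m+\int\theta^6\kappa\,(\beta+1/m)\,d\gamma\preccurlyeq\frac1m .$$

**Step 5: (S1) and walks.** A trial from $z$ succeeds with probability $(1+r(z))/U(z)$, where $U(x)=M\theta(x)$ and $U(y)=S$. Repeating until success samples $\tilde Q(z,\cdot)$ in at most $2U(z)$ trials on average.

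The variable $U(z)1\{\text{success}\}-1$ has mean $r(z)\in[-2\eta,2\eta]$. Lemma 2(a) turns it into $\hat r(z)\in\{-4\eta,4\eta\}$ using $\preccurlyeq U(z)^4$ trials. Both procedures cost $\preccurlyeq c(z)$. Since $\tilde Q^j\le2P^j$ for $j\le K$, a walk costs $\preccurlyeq\bar c(z)$.

**Step 6: (S2).** By Markov's inequality, $G\subset B(0,4\sqrt d)$, so $\beta\preccurlyeq1$ on $G$. For $x\in G$ we have $\log(e^2\beta/q)\ge1$. Lemmas 2(b) and 5 give a coin of bias $q(x,y)/(e^2\beta)$ at cost $\preccurlyeq1/m(y)$. Let $\hat q(x,y)$ be $e^2\beta$ times this coin.

For a walk from $z$, the point $W_{k-1}$ lies in $\mathcal Y_+$. The variable $\omega_{k-1}\hat q(x,W_{k-1})-1$ has mean $q_k(z,x)-1$, a known bound $\preccurlyeq1$, and cost $\preccurlyeq\bar c(z)$. By (4), Lemma 2(a) applies with endpoints $\pm1/8$ and margin $1/10$.

**Step 7: (S3).** The variable $\omega_k1\{W_k\notin G\}\in[0,2]$ has mean $s(z)$. By (4), Lemma 2(a) applies with endpoints $0,1/8$ and margin $1/20$.

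For the draw, repeat the walk and accept $W_k$ with probability $\frac12\omega_k1\{W_k\notin G\}$. By (6), the accepted point has the required law. The expected number of walks is $2/s(z)\le40$. ∎

### A.2 Proof of Theorem 2

We work in rescaled units. Fix $y\in B(0,R/\varepsilon)$ with $\nu(\{y\})=0$. Let $\nu_t=(1-t)\nu+t\delta_y$, with plan density $p_t$ and potentials $\varphi_t,\psi_t$.

An event on which the sampler stops at time $n$ depends only on the first $n$ samples and the internal randomness. Since $\nu_t^{\otimes n}\ge(1-t)^n\nu^{\otimes n}$, every measurable set $A$ satisfies

$$\mathbb P_{\nu_t}((X,Y)\in A)\ge\mathbb E_\nu\big[(1-t)^N1\{(X,Y)\in A\}\big]. \tag{9}$$

Take $A=E\times\{y\}^c$ for a Borel set $E$. For small $t$, exactness and $(1-t)^N\ge1-tN$ give

$$\gamma(E)-t\int_Ep_t(x,y)\,\gamma(dx)\ \ge\ \gamma(E)-t\,\mathbb E_\nu[N1\{X\in E\}].$$

We next check that $p_t(x,y)\to p(x,y)$ as $t\to0$. By Lemma 3(a), the functions $\varphi_t$ are uniformly Lipschitz and have a common linear growth bound. Every sequence $t\to0$ thus has a subsequence along which they converge locally uniformly. By dominated convergence, the normalization is preserved and $\psi_t$ converges uniformly on $\mathcal Y$. The limit solves (2) for $\nu$, so it equals $(\varphi,\psi)$.

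Fatou's lemma now gives $\mathbb E_\nu[N1\{X\in E\}]\ge\int_Ep(x,y)\gamma(dx)$ for every $E$. Apply this to a countable dense set of non-atoms $y$. By continuity of $p$,

$$\mathbb E_\nu[N\mid X=x]\ \ge\sup_{|y|\le R/\varepsilon}p(x,y)\qquad\text{for almost every }x. \tag{10}$$

For $|x|\le s$, choose $y=x+\nabla\varphi(x)$. Since $|\nabla\varphi|\le R_0/\varepsilon$, this point is admissible in (10). The Lebesgue density $f$ of $p(\cdot,y)\gamma$ is $1$-strongly log-concave and has its mode at $x$. Thus $f(x')\le f(x)e^{-|x'-x|^2/2}$. Integrating gives $f(x)\ge(2\pi)^{-d/2}$, that is, $p(x,y)\ge e^{|x|^2/2}$.

This proves the first bound. Integrating it and using $\Gamma(a+1)\le(a+1)^a$ gives

$$\mathbb E_\nu N\ge\frac{\operatorname{vol}B(0,s)}{(2\pi)^{d/2}}=\frac{(s^2/2)^{d/2}}{\Gamma(d/2+1)}\ge\Big(\frac s{\sqrt{d+2}}\Big)^d .$$

Finally, at $\nu=\delta_0$ we have $p(x,y)=e^{\langle x,y\rangle-|y|^2/2}$. The right side of (10) then tends to infinity with $|x|$, as claimed in Section 3.1. ∎

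### A.3 Proof of Proposition 1

Suppose such a sampler exists. In rescaled units, choose $y_0,y_1,\ldots\in\mathcal D$ with $|y_j|\to\infty$ and $(y_j-y_0)/|y_j-y_0|\to w$. Let $\nu_j=(\delta_{y_0}+\delta_{y_j})/2$.

Assigning $x$ to $y_0$ with probability $1/(1+e^{\langle x,y_j-y_0\rangle})$, and otherwise to $y_j$, defines a coupling of $\gamma$ and $\nu_j$ by symmetry of $\gamma$. Its density has the form in Section 2.1, so it is $\pi_{\nu_j}$.

For $A=\{x:\langle x,w\rangle>0\}\times\{y_0\}$, dominated convergence gives $\pi_{\nu_j}(A)\to0$. On the other hand, (9) with $t=1/2$ gives

$$\pi_{\nu_j}(A)\ge\mathbb E_{\delta_{y_0}}\big[2^{-N}1\{(X,Y)\in A\}\big].$$

The right side does not depend on $j$. It is positive because, under $\delta_{y_0}$, the time $N$ is finite and $A$ has probability $1/2$. This is a contradiction. ∎

## B Technical Lemmas

### B.1 Transforming Oracles

**Lemma 2.** *Suppose an oracle for $t$ takes values in a known interval $[-U,U]$.*

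*(a) If $-U\le a<a'\le U$ and $t\in[a+s,a'-s]$ for known $a,a'$ and $s>0$, there is an $\{a,a'\}$-valued oracle for $t$ using at most $400(U/s)^4$ calls on average.*

*(b) If $t\ge1$, a coin of bias $e^{-t}$ can be generated using at most $400(U+1)^5$ calls on average.*

*Proof.* (a) One call gives a coin of bias $(U-t)/(2U)$. Multiply its bias by $2U/(U-a)$ and take the complement, obtaining bias $(t-a)/(U-a)$. Multiply this by $(U-a)/(a'-a)$, obtaining $(t-a)/(a'-a)$. Return $a'$ on heads and $a$ on tails.

Both multipliers lie in $[1,U/s]$, and both products are at most $1-s/(2U)$. By Section 2.4, each multiplication uses at most $19(U/s)^2$ input coins on average.

(b) Apply (a) with bound $U+1$, endpoints $0,U+1$ and margin $1$. Draw a Poisson number of the resulting variables, with mean $U+1$. The number of nonzero values is Poisson with mean $t$, so it is zero with probability $e^{-t}$. ∎

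### B.2 Bounds on the Plan

We use three standard inequalities:

- The Gaussian Poincaré inequality: $\operatorname{Var}_\gamma F\le\gamma(|\nabla F|^2)$.
- Gaussian concentration: $\gamma(e^{F-\gamma(F)})\le e^{L^2/2}$ for $L$-Lipschitz $F$.
- The Brascamp–Lieb bound: a $1$-strongly log-concave law has covariance at most $I$.

**Lemma 3.** *The following hold for every probability measure $\nu$ on $\mathcal Y$.*

*(a) The function $\varphi$ is convex and $\rho$-Lipschitz, and $|\varphi(x)|\le\rho(|x|+\rho)$. We have $0\preceq\nabla^2\psi\preceq I$ on $\mathbb R^d$. On $\mathcal Y$, we have $0\le\psi\le2\rho^2$ and $|\nabla\psi|\le2\rho$.*

*(b) For $y\in\mathcal Y$,*
$$|\log p(x,y)|\le3\rho(|x|+\rho),\qquad p(x,y)\preccurlyeq e^{|x|^2/2},\qquad p(x,y)\,m(y)\le e^{2+|x|/\rho}.$$

*(c) For bounded $h$ and $(X,Y)\sim\pi_\nu$, we have $\operatorname{Var}_\nu h\le(1+\rho^2)\,\mathbb E\operatorname{Var}(h(Y)\mid X)$.*

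*(d) For every $z$, the density of $P^{k(z)}(z,\cdot)$ with respect to $\gamma$ is everywhere within $0.01$ of $1$.*

*Proof.* (a) By (2), $\varphi$ is a log-Laplace transform and $\nabla\varphi(x)=\mathbb E[Y\mid X=x]$. This gives convexity and the Lipschitz bound. The normalization gives $|\varphi(x)|\le\rho(|x|+\sqrt d)$.

The law $p(\cdot,y)\gamma$ is $1$-strongly log-concave with mean $\nabla\psi(y)$ and covariance $\nabla^2\psi(y)$. Brascamp–Lieb bounds the Hessian. Integration by parts gives $\nabla\psi(y)=y-\int\nabla\varphi\;p(\cdot,y)\,d\gamma$, which bounds the gradient.

For $y\in\mathcal Y$, the function $F=\langle\cdot,y\rangle-\varphi$ is $2\rho$-Lipschitz with $\gamma(F)=0$. Jensen's inequality and Gaussian concentration give $0\le\psi(y)\le2\rho^2$, and also

$$\gamma(p(\cdot,y)^2)\le\gamma(e^{2F})\le e^{8\rho^2}. \tag{11}$$

(b) The first bound follows from (a). For $0<a\le1$, Jensen's inequality on the symmetric ball and then an inscribed cube give

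$$\gamma(B(x,a))\ge e^{-|x|^2/2}\gamma(B(0,a))\ge e^{-|x|^2/2}\Big(\frac a{3\sqrt d}\Big)^d. \tag{12}$$

The function $\log p(\cdot,y)$ is $2\rho$-Lipschitz and $\gamma(p(\cdot,y))=1$. Integrating over $B(x,1/\rho)$ proves the second bound. Likewise, $\log p(x,\cdot)$ is $(|x|+2\rho)$-Lipschitz on $\mathcal Y$. Integrating against $\nu$ over the cell of $y$, whose diameter is at most $1/\rho$, proves the third.

(c) We have $\nabla Ph(x)=\operatorname{Cov}(h(Y),Y\mid X=x)$, so $|\nabla Ph(x)|^2\le\rho^2\operatorname{Var}(h(Y)\mid X=x)$. Apply the Poincaré inequality and the law of total variance.

(d) By (c), the operator $P$ from mean-zero functions in $L^2(\nu)$ to $L^2(\gamma)$ has squared norm at most $\rho^2/(1+\rho^2)\le e^{-1/(1+\rho^2)}$. The same holds for its adjoint. Let $p_{2T}(y,\cdot)$ be the density of $P^{2T}(y,\cdot)$ with respect to $\nu$. By (11),

$$|p_{2T}(y,y')-1|=\big|\big\langle p(\cdot,y)-1,\ P^{2T-2}(p(\cdot,y')-1)\big\rangle_{L^2(\gamma)}\big|\le e^{8\rho^2-\frac{T-1}{1+\rho^2}}\le e^{-5}.$$

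The densities in the statement are averages of $p_{2T}$ in one or both arguments. ∎

### B.3 Estimating the Potentials

Let $\nu_n$ be the empirical measure of $n$ target samples, and let $\varphi_n,\psi_n$ solve (2) for $\nu_n$. Lemma 3(a) applies to them. Write $u=\varphi_n-\varphi$ and $h=\psi_n-\psi$, so that $|u(x)|\le2\rho(|x|+\rho)$ and $|h|\le2\rho^2$ on $\mathcal Y$.

**Lemma 4.** *For all $n\ge1$,*
$$\mathbb E\big[\nu(h^2)+\gamma(u^2\wedge1)\big]\preccurlyeq\frac{(\log3n)^d}{n}.$$

*Proof.* **Step 1: A basic inequality.** Let $p_n$ be the density built from $\varphi_n,\psi_n$, and put $t(x,y)=u(x)+h(y)=\log(p/p_n)$. Both densities integrate to one against $\gamma$ for every $y$. Thus $\pi_\nu(e^{-t})=1$ and $\pi_{\nu_n}(e^{t})=1$. Since $\gamma(u)=0$, Jensen's inequality gives $\nu(h)\ge0\ge\nu_n(h)$. Hence

$$0\le\Delta:=\nu(h)=\pi_\nu(t)\le(\nu-\nu_n)(h). \tag{13}$$

**Step 2: Curvature.** From $\gamma(e^{-u}Pe^{-h})=1$, Jensen's inequality gives $\gamma(\log Pe^{-h})\le0$. Therefore $\Delta\ge\gamma(Ph+\log Pe^{-h})$.

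Fix $x$, and let $\operatorname{Var}_a$ denote variance under $P(x,\cdot)$ tilted by $e^{-ah}$. The tilted law has density at least $e^{-4\rho^2a}$ with respect to $P(x,\cdot)$. By Taylor's formula,

$$Ph+\log Pe^{-h}=\int_0^1(1-a)\operatorname{Var}_a(h)\,da\ge\frac{\operatorname{Var}_0(h)}{24\rho^2},$$

where we restricted the integral to $a\le1/(4\rho^2)$. Lemma 3(c) and $\nu(h)^2\le2\rho^2\Delta$ now give $\nu(h^2)\le30\rho^4\Delta$.

Also $\Delta=\pi_\nu(e^{-t}-1+t)\ge\frac13\pi_\nu(t^2\wedge1)$ and $u^2\wedge1\le2(t^2\wedge1)+2h^2$. It therefore suffices to bound $\mathbb E\Delta$.

**Step 3: Polynomial approximation.** Fix $y_0\in\mathcal Y$ and a unit vector $w$. Let $\xi=\langle X-\nabla\psi(y_0),w\rangle$ with $X\sim p(\cdot,y_0)\gamma$. For real $a$,

$$\log\mathbb Ee^{a\xi}=\psi(y_0+aw)-\psi(y_0)-a\langle\nabla\psi(y_0),w\rangle\le a^2/2.$$

For complex $|a|\le1/2$, since $\mathbb E\xi=0$,

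$$|\mathbb Ee^{a\xi}-1|\le\mathbb E[2\cosh(\xi/2)-2]\le2(e^{1/8}-1)<1/2.$$

The logarithm is thus analytic and bounded by $1$ on this disc. By Cauchy's estimates, the Taylor polynomial of $\psi$ at $y_0$ of degree $\ell\ge1$ has error at most $2^{-\ell}$ on $B(y_0,1/4)$. The same holds for $\psi_n$.

Take $\ell=\lceil\log_2(2n)\rceil$. Let $\mathcal V$ be the space of functions that are polynomials of degree at most $\ell$ on each cell. Then $h$ is uniformly within $1/n$ of an element of $\mathcal V$, and

$$\dim\mathcal V\le M(\ell+1)^d\preccurlyeq(\log3n)^d.$$

**Step 4: The empirical term.** Put

$$\Xi=\sup\{|(\nu-\nu_n)(f)|:f\in\mathcal V,\ \nu(f^2)\le1\}.$$

The $\nu$-null functions in $\mathcal V$ form a finite-dimensional space, so almost surely they all vanish on the sample. Expanding in an $L^2(\nu)$-orthonormal basis gives $\mathbb E\Xi^2\le\dim\mathcal V/n$. By (13) and Step 2,

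$$\Delta\le\Xi\big(\sqrt{30\rho^4\Delta}+1/n\big)+2/n.$$

Hence $\Delta\le30\rho^4\Xi^2+2(\Xi+2)/n$. Taking expectations and using $2\Xi/n\le\Xi^2+n^{-2}$ completes the proof. ∎

**Lemma 5.** *The absolute constants $C_1,C_2$ in $\beta$ can be chosen so that $p(x,y)\le\beta(x)$ for $y\in\mathcal Y$ and the following oracles exist.*

*(a) For each $x$, an oracle bounded in modulus by $\rho(|x|+\rho)$, of cost at most $2\beta(x)$, whose mean $\bar\varphi(x)$ is within $\eta/2$ of $\varphi(x)$.*

*(b) For each $y\in\mathcal Y_+$, an oracle with values in $[0,2\rho^2]$, of cost $\preccurlyeq1/m(y)$, whose mean $\bar\psi(y)$ is within $\eta/2$ of $\psi(y)$.*

*Proof.* By Lemma 3(b), $p\le\beta$ holds once $C_1\ge3$ and $C_2$ is large enough.

**Step 1: A global bound.** Equation (2) gives

$$e^{h(y)}=\gamma\big(p(\cdot,y)e^{-u}\big),\qquad e^{u(x)}=\nu_n\big(p(x,\cdot)e^{-h}\big).$$

We have $|e^{-u}-1|\le e^{|u|}(|u|\wedge1)$ and $p\,e^{|u|}\le e^{5\rho(|x|+\rho)}$. The last function has $L^2(\gamma)$ norm at most $e^{C\rho^2}$. Since $|h|\le e^{2\rho^2}|e^h-1|$, the first identity and Cauchy–Schwarz give

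$$\sup_{\mathcal Y}|h|\le e^{C\rho^2}\gamma(u^2\wedge1)^{1/2}.$$

By Lemma 4 and $(\log3n)^d\le(2d)^d\sqrt{3n}$, we obtain $\mathbb E\sup_{\mathcal Y}|h|\le e^{C\rho^2}n^{-1/4}$.

The second identity gives $|u(x)|\le\sup_{\mathcal Y}|h|+|\log\nu_n(p(x,\cdot))|$. The summands of this empirical average have mean $1$ and lie in $[e^{-L},e^{L}]$, where $L=3\rho(|x|+\rho)$. The last term therefore has expectation at most $e^{2L}n^{-1/2}$.

Since $1/\eta\le\rho^C$, we can fix $C_1\ge3$ so that

$$
\begin{aligned}
\mathbb E|u(x)|&\le\eta/4&&\text{if }n\ge e^{C_1\rho(|x|+\rho)},\\
\mathbb E\sup_{\mathcal Y}|h|&\le\eta/4&&\text{if }n\ge n_*:=\lceil e^{C_1\rho^2}\rceil.
\end{aligned} \tag{14}
$$

In the error estimates below, constants may depend on $C_1$ but not on $C_2$.

**Step 2: The source oracle.** Return $\varphi_n(x)$ with $n=\lceil\beta(x)\rceil$. If $|x|^2/2\ge C_1\rho(|x|+\rho)$, then (14) bounds the bias.

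Otherwise $|x|\le C\rho$, and hence $|u(x)|\le C\rho^2$. Since $u$ is $2\rho$-Lipschitz, $|u(x)|>\eta/4$ forces $|u|\ge\eta/8$ on $B(x,\eta/(16\rho))$. By (12),

$$1\{|u(x)|>\eta/4\}\preccurlyeq e^{|x|^2/2}\,\gamma(u^2\wedge1).$$

Here $n\ge\rho^{C_2d}e^{|x|^2/2}$ and $\log3n\le(C_2+C)\rho^2$. Lemma 4 gives

$$\mathbb E|u(x)|\le\eta/4+\big[(C_2+C)\rho^{C-C_2}\big]^d.$$

Since $\rho\ge3$, this is at most $\eta/2$ for all sufficiently large absolute $C_2$.

**Step 3: The target oracle.** Draw the waiting time $\tau$ for a sample in the cell of $y$. Then read $n=\min\{n_*,\lceil\rho^{C_2d}\rceil\tau\}$ fresh samples and return $\psi_n(y)$. For fixed $C_2$, this costs $\preccurlyeq1/m(y)$.

If $n=n_*$, the conditional bias is at most $\eta/4$ by (14). Otherwise $(\log3n)^d\preccurlyeq1$. Since $h$ is $4\rho$-Lipschitz on $\mathcal Y$, the event $|h(y)|>\eta/4$ forces $|h|\ge\eta/8$ on the cell of $y$. Its indicator is thus $\preccurlyeq\nu(h^2)/m(y)$. Using Lemma 4, in both cases we have

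$$\mathbb E\big[|h(y)|\,\big|\,\tau\big]\le\frac\eta4+\min\Big\{2\rho^2,\ \frac{\rho^{(C-C_2)d}}{m(y)\tau}\Big\}.$$

A union bound gives $\mathbb P(m(y)\tau\le a)\le a$. Take $a=\eta/(16\rho^2)$. This event contributes at most $\eta/8$ to the expectation of the minimum. Its complement contributes at most $\rho^{(C-C_2)d}/a$, which is at most $\eta/8$ for sufficiently large absolute $C_2$. Hence the bias is at most $\eta/2$.

The ranges of both oracles follow from Lemma 3(a). ∎
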